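\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\QQ{\mathcal{Q}}
\def\TT{\mathcal{T}}
\def\XX{\mathcal{X}}
\def\FF{\mathcal{F}}
\def\NN{\mathcal{N}}
\def\va{\bm{a}}
\def\vg{\bm{g}}
\def\vh{\bm{h}}
\def\vn{\bm{n}}
\def\vu{\bm{u}}
\def\vv{\bm{v}}
\def\vx{\bm{x}}
\def\vy{\bm{y}}
\def\vU{\bm{U}}
\def\vX{\bm{X}}
\def\mPhi{\bm{\Phi}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Corrupted Sensing with Arbitrary Memoryless Quantizers: The Precision Limit of Statistical Query Decoding}
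\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal is measured by a random matrix, an adversary corrupts a fraction $\beta$ of the measurements, and each measurement is separately quantized to $B$ bits. We ask how accurately the signal can be recovered when the quantizer and its dither may be designed freely. For Gaussian or Bernoulli measurements in high dimension and $\beta$ below an absolute constant, the smallest error attainable by statistical query decoders of polynomial cost is
\[
\exp\Big(-\Theta\Big(\frac{B}{\beta^2\log(e/\beta)}\Big)\Big),
\]
where the constants depend only on the degree of the polynomial, taken to be at least three. This error is attained by a dithered non-monotone quantizer and a projected gradient iteration. The iteration also recovers any fixed structured signal from sub-Gaussian measurements. With one bit, it replaces the error floor of order $\beta$ known for threshold quantizers by an exponentially small one. The lower bound holds for every memoryless quantizer with i.i.d.\ dithers, even if the dither depends on the measurement vector. It is a computational limit, since exhaustive search has no error floor for Gaussian measurements. It also relies on the adversary knowing the dither: a small constant fraction of corruption that enters before the quantizer and is independent of the dither causes no floor.
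\end{abstract}

\section{Introduction}
In corrupted sensing \cite{FM}, a structured signal $\vx^\star\in\R^n$ has to be estimated from $\mPhi\vx^\star+\sqrt m\vv^\star+\vn$. Here $\mPhi\in\R^{m\times n}$ is a known matrix with rows $\mPhi_i^T$, the vector $\vv^\star$ is a gross but structured corruption, and $\vn$ is small noise. A digital receiver sees only
\begin{equation}\label{model}
y_i=\QQ\big(\ip{\mPhi_i}{\vx^\star}+\sqrt m\,v_i^\star+n_i;\ \tau_i\big),\qquad i=1,\dots,m,
\end{equation}
where $\QQ$ is a quantizer and $\tau_i$ is a random dither.

Sun, Cui and Liu \cite{SCL} asked whether the signal can be separated from the corruption after such a non-linearity, with provable guarantees. They gave a positive answer for the uniform quantizer with uniform dither, for which generalized Lassos behave as they do under additive noise. They left open one-bit measurements and general non-linearities, and they also asked about other dither distributions.

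These questions are about the design of the pair $(\QQ,\tau)$. For sparse adversarial corruption, what is known about this design problem leaves a wide gap. Efficient decoders for one-bit threshold quantizers stop at an error of order $\beta$ or slightly larger, where $\beta$ is the corrupted fraction \cite{ABHZ,MM}. Non-monotone one-bit quantizers can have an error that is exponentially small in $m$ \cite{Bou}. This remains true under a constant fraction of corruption (Proposition \ref{prop} below), but the decoder is an exhaustive search. We are led to the following question.

\emph{Over all $B$-bit quantizers and all dither distributions, how accurately can an efficient decoder recover the signal when a fraction $\beta$ of the measurements is corrupted?}

We answer it, up to constants in the exponent, when efficiency is measured in the statistical query (SQ) model. The answer has a simple explanation. An efficient decoder learns the signal from coarse scales to fine ones, and it cannot cross a scale at which the data carry no low-order information. A quantizer has only $B$ bits to share among the scales. If it serves $J$ scales, one of them receives at most about $B/J$ bits. The adversary can hide that scale by corrupting a fraction of about $\sqrt{B/J}$ of the measurements, up to a logarithmic factor. The best quantizer therefore makes every output weakly correlated with many scales at once.

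\subsection{Model Assumptions and Contributions}
We work under the following assumptions.
\begin{itemize}
\item Memoryless quantization: $\QQ$ is measurable and takes at most $2^B$ values, where $B\ge1$ is an integer. The pairs $(\mPhi_i,\tau_i)$ are i.i.d.\ and known to the decoder.
\item Bounded signal: $\|\vx^\star\|_2\le1$, and $\vx^\star$ is fixed before the matrix and the dithers are drawn.
\item Sparse adversarial corruption: a fraction $\beta$ of the measurements may be changed arbitrarily, with knowledge of the signal, the matrix and the dithers.
\end{itemize}
Our target is the signal. An unrestricted entry $v_i^\star$ affects a single output, so it cannot be resolved beyond $B$ bits. There are two main contributions.
\begin{itemize}
\item First, we construct a dithered \emph{lacunary quantizer} and a projected gradient decoder. Suppose that the rows are centered, isotropic and sub-Gaussian, that $\beta$ is below a constant, and that there is no unstructured noise. If $m\ge Cd$, then with high probability
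\begin{equation}\label{headline}
\|\hat\vx-\vx^\star\|_2\le\exp\Big(-cB\min\Big\{\frac md,\ \frac1{\beta^2\log(e/\beta)}\Big\}\Big).
\end{equation}
Here $d$ is the squared Gaussian width of the tangent cone at $\vx^\star$ plus a logarithmic term. The decoder is stable under noise, and it has an SQ implementation of cost quadratic in $n$ (Theorem \ref{upper}).
\item Second, we show that no quantizer improves the order of the second term in \eqref{headline} for SQ decoders of polynomial cost. Suppose that independent rows are nearly orthogonal, as Gaussian and Bernoulli rows are. For every $D$, every quantizer and every dither distribution, an SQ decoder with error at most
\[
\exp\Big(-\frac{C_DB}{\beta^2\log(e/\beta)}\Big)
\]
on the unit ball has cost at least of order $n^{(D+1)/2}$. An error of at most $(\beta/en)^{CB/\beta^2}$ requires cost exponential in $n$ (Theorem \ref{lower}).
\end{itemize}
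The lower bound uses no complexity assumption, but it is a statement about SQ decoders. We do not prove it for all polynomial-time algorithms.

\subsection{Related Works}
\emph{Corruption with conventional quantizers.} The analysis in \cite{SCL} extends that of Thrampoulidis and Rawat \cite{TR}. Chen, Liu, Ding and Ng \cite{CLDN} made it uniform, so that the corruption may depend on the matrix and the dither. Adversarial errors in one-bit and multi-bit sensing are treated in \cite{ABHZ,DM,JMPS,MM,CY}. For the sign quantizer, Awasthi \emph{et al.} \cite{ABHZ} reach an error floor $O(\beta)$. Matsumoto and Mazumdar \cite{MM} reach $O(\beta\sqrt{\log(1/\beta)})$ with a nearly optimal number of measurements. These works fix a monotone quantizer, and several of their guarantees are uniform over signals. We optimize over the quantizer, and our guarantee is for each fixed signal.

\emph{Exponential accuracy.} Boufounos \cite{Bou} showed that a periodic quantizer gives exponential error decay under consistent reconstruction. He also proposed a hierarchy of periods that is decoded from coarse to fine \cite{BouH}. Baraniuk \emph{et al.} \cite{BFNPW} obtained exponential decay in polynomial time by adapting the thresholds to earlier measurements. Our decoder follows the coarse-to-fine principle of these papers. They assign a separate batch of measurements to each scale, which lets an adversary concentrate on one batch (see Remark \ref{batches}).

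\emph{Computational lower bounds.} The SQ model is due to Kearns \cite{Kearns}; see also \cite{FGRVX}. Diakonikolas, Kane and Stewart \cite{DKS} derived SQ lower bounds from Gaussian moment matching. From them we borrow the idea of correcting moments on an interval of length $\sqrt{\log(1/\beta)}$. Vanishing conditional moments govern the SQ complexity of single-index models \cite{DPLB} and of multi-index models with adversarial labels \cite{DIKZ}. Our Lemma \ref{reduction} is a version of this principle in which the signal, and not necessarily the matrix, is Gaussian. Hardness is also known for periodic links under lattice assumptions \cite{SZB}, and for unquantized regression with noisy, contaminated responses \cite{DGKPX}. These results concern a given link or assume a moment condition. Our task is to show that an adversary can enforce such a condition for \emph{every} quantizer, and to find the depth at which it can do so. We select the scale by the chain rule for mutual information, in the spirit of Tao's entropy decrement argument \cite{Tao}.

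\subsection{Organization}
Section \ref{prelim} fixes notation and defines SQ decoders. Section \ref{main} states and discusses the results, and Section \ref{concl} concludes. The proofs are in the Appendices.

\section{Preliminaries}\label{prelim}
The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless a subscript or the context indicates a dependence. Logarithms are natural, $\B_2^n$ is the Euclidean unit ball, and $\phi$ is the standard normal density. We read $\beta^2\log(e/\beta)$ as $0$ when $\beta=0$.

\subsection{Geometry and Probability}
The signal structure is described by a closed set $\XX\subset\R^n$ that contains $\bm 0$ and $\vx^\star$. It need not be convex. We write $P_\XX$ for a nearest-point map onto $\XX$, and
\[
\TT=\{t(\vx-\vx^\star):\ \vx\in\XX,\ t\ge0\}\cap\B_2^n
\]
for the truncated \emph{tangent cone}. For a norm $f$, the choice $\XX=\{\vx:f(\vx)\le f(\vx^\star)\}$ gives the cone used in \cite{SCL}. The \emph{Gaussian width} is $\omega(\TT)=\E\sup_{\vu\in\TT}\ip{\vg}{\vu}$, where $\vg\sim\NN(\bm0,\bm I_n)$.

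We use $\|X\|_{\psi_2}=\inf\{t>0:\E e^{X^2/t^2}\le2\}$. For a random vector, the norm is the supremum over its unit marginals. A random vector $\va$ is \emph{isotropic} if $\E\va\va^T=\bm I_n$. For laws $\lambda,\lambda'$ on $\R$, the Wasserstein distance $\mathcal W_1(\lambda,\lambda')$ is the supremum of $|\int F\,d\lambda-\int F\,d\lambda'|$ over $1$-Lipschitz functions $F$.

\subsection{Statistical Query Decoders}
Let $\zeta=(\va,\tau)$ have the law of $(\mPhi_i,\tau_i)$, where $\tau$ takes values in any standard Borel space. A \emph{$\beta$-corrupted instance} consists of a signal $\vx^\star\in\B_2^n$ and the law of a pair $(\zeta,y)$ with
\[
y=\QQ(\ip{\va}{\vx^\star}+v;\tau),\qquad \P(v\ne0)\le\beta .
\]
The random variable $v$ may depend on $\zeta$.

An \emph{SQ decoder} knows $\QQ$, $\beta$ and the law of $\zeta$. It adaptively submits at most $q$ functions $\varphi(\zeta,y)$ with $\E\max_y\varphi(\zeta,y)^2\le1$. For each of them it receives a number within $\xi$ of the mean of $\varphi$ under the instance. Its \emph{cost} is
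\[
T=q/\xi^2 .
\]
Up to a logarithmic factor, this many measurements suffice to answer all queries from fresh samples. Computation between queries is free. The decoder has \emph{accuracy} $\delta$ if, for every $\beta$-corrupted instance and every admissible way of answering, its output satisfies $\|\hat\vx-\vx^\star\|_2\le\delta$ with probability at least $2/3$ over its own randomness.

The model covers methods that use the data through approximate averages, such as gradient, moment and spectral methods. It does not cover algebraic methods such as lattice reduction.

\subsection{Some Useful Facts}
The first two facts rest on the majorizing measure theorem.

\begin{fact}[{\cite[Theorem 4.1]{LMPV}}]\label{f1}
Let $\bm0\in\TT\subset\B_2^n$ and $\|\vX\|_{\psi_2}\le M$. For $t\ge1$, with probability at least $1-e^{-t^2}$,
\[
\sup_{\vu\in\TT}|\ip{\vX}{\vu}|\le CM(\omega(\TT)+t).
\]
\end{fact}

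\begin{fact}[{\cite[Theorem 5.5]{Dirksen}}]\label{f2}
Let $(X_s)$ be a process indexed by a bounded Euclidean set $\mathcal S$, with $\|X_s\|_{\psi_2}\le M$ and $\|X_s-X_{s'}\|_{\psi_2}\le M\|s-s'\|_2$. Let $X^{(1)},\dots,X^{(m)}$ be independent copies of it. For $r\ge1$ and $\lambda=(\omega(\mathcal S)+\sqrt r)/\sqrt m$,
\[
\Big\|\sup_{s\in\mathcal S}\Big|\frac1m\sum_{i=1}^m (X^{(i)}_s)^2-\E X_s^2\Big|\Big\|_{L^r}\le CM^2(\lambda+\lambda^2).
\]
\end{fact}

\begin{fact}[Transportation inequality \cite{Tal}]\label{f3}
Every law $\lambda$ on $\R$ satisfies $\mathcal W_1(\lambda,\NN(0,1))^2\le2\,\mathrm{KL}(\lambda\,\|\,\NN(0,1))$.
\end{fact}

\section{Main Results}\label{main}
Section \ref{sec-upper} presents the quantizer and its decoder. Section \ref{sec-lower} gives the lower bound for all quantizers and combines the two results.

\subsection{Recovery via the Lacunary Quantizer}\label{sec-upper}
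In this subsection the rows are centered and isotropic, with $\|\mPhi_i\|_{\psi_2}\le K$. Fix an integer $L\ge1$, and let $\kappa=c/K^2$ for a small absolute constant $c$. The quantizer uses the frequencies $\nu_j=\kappa2^j$ for $0\le j<BL$. Its dither $\tau=(\tau^{(j)})_{j<BL}$ consists of independent uniform phases in $[0,2\pi)$, drawn independently of the row. The $B$ output bits are
\begin{equation}\label{quantizer}
\QQ^{(b)}(z;\tau)=\sign\Big(\sum_{j=bL}^{(b+1)L-1}\cos(\nu_jz+\tau^{(j)})\Big),\qquad b=0,\dots,B-1 .
\end{equation}
Each bit is thus a weighted majority vote among $L$ scales. Put
\[
\mu=\frac1L\E\Big|\sum_{j=0}^{L-1}\cos\tau^{(j)}\Big|.
\]
The decoder starts at $\vx_0=\bm0$ and takes one step per frequency. With $b=\lfloor j/L\rfloor$,
\begin{equation}\label{iteration}
\vg_j=\frac1{\mu m}\sum_{i=1}^m y_i^{(b)}\sin\big(\nu_j\ip{\mPhi_i}{\vx_j}+\tau_i^{(j)}\big)\mPhi_i,
\qquad \vx_{j+1}=P_\XX(\vx_j-\vg_j/\nu_j).
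\end{equation}
The total work is $O(BLmn)$ operations and $BL$ projections.

The theorem allows two kinds of corruption at once: an adversarial part $\vv^{\rm a}$, and a part $\vv^{\rm b}$ that is blind to the dither.

\begin{theorem}[Lacunary quantizer]\label{upper}
There are constants $c_K,C_K>0$ such that the following statements hold whenever
\begin{equation}\label{Lcond}
L\beta^2\log(e/\beta)\le c_K .
\end{equation}
\begin{enumerate}
\item[(a)] Fix $\vx^\star\in\XX\cap\B_2^n$ and $p\in(0,1)$. Consider \eqref{model} with the quantizer \eqref{quantizer} and $\vv^\star=\vv^{\rm a}+\vv^{\rm b}$. Assume that $(\mPhi,\vv^{\rm b},\vn)$ is independent of the dithers, that $\|\vv^{\rm b}\|_0\le c_Km$, and that $\|\vn\|_\infty\le\epsilon$. Suppose that
\begin{equation}\label{mcond}
m\ge C_KL\big[\omega^2(\TT)+\log(6BL/p)\big].
\end{equation}
Then with probability at least $1-p$, simultaneously for all $\vv^{\rm a}$ with $\|\vv^{\rm a}\|_0\le\beta m$,
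\[
\|\vx_j-\vx^\star\|_2\le2^{-j}\qquad\text{for every $j\le BL$ with $2^j\epsilon\le c_K$}.
\]
\item[(b)] For the quantizer \eqref{quantizer}, there is an SQ decoder with accuracy $2^{-BL}$ on $\beta$-corrupted instances and with cost at most $C_Kn^2BL^2$.
\end{enumerate}
\end{theorem}

\begin{remark}[Why the scales are superposed]\label{batches}
Suppose that each one-bit measurement served just one of $L$ scales. An adversary could then erase a whole scale as soon as $L\ge1/\beta$. In \eqref{quantizer}, each bit has correlation of order $L^{-1/2}$, instead of $L^{-1}$ on average, with each of its scales. This is the source of the factor $\beta^2$ in \eqref{Lcond}.
\end{remark}

\begin{remark}[The role of the dither]\label{secret}
The blind corruption $\vv^{\rm b}$ may depend on $\mPhi$ and $\vx^\star$, and it does not enter \eqref{Lcond}. If all corruption is of this kind and $\epsilon=0$, then $L$ may grow with $m$ and there is no error floor. On the other hand, the proof uses only that $\vv^{\rm a}$ changes at most $\beta m$ outputs. It therefore also covers adversarial errors made after quantization.
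\end{remark}

\begin{remark}[Noise]
Noise that scrambles the finest frequencies does not disturb the earlier steps. Stopping at the last admissible index gives error at most $2^{-BL}+C_K\epsilon$. The quantizer itself must resolve its input at the target accuracy, as the periodic quantizer of \cite{Bou} must.
\end{remark}

\subsubsection{Examples}
We specialize to the two problems worked out in \cite{SCL}. If $\XX$ is the set of $s$-sparse vectors, then $P_\XX$ is hard thresholding and $\omega^2(\TT)\le Cs\log(en/s)$. If $\XX$ is the set of $\sqrt n\times\sqrt n$ matrices of rank at most $r$, then $P_\XX$ is a truncated singular value decomposition and $\omega^2(\TT)\le Cr\sqrt n$. Both width estimates are standard \cite{Ver}. Taking $L$ as large as \eqref{Lcond} and \eqref{mcond} allow, and noting that $L\le m$, gives the following.

\begin{corollary}\label{examples}
In the setting of Theorem \ref{upper}(a), let $\epsilon=0$ and $d\ge\omega^2(\TT)+\log(6Bm/p)$. If $m/d$ is large enough and $\beta$ is small enough in terms of $K$, then a suitable $L$ gives \eqref{headline} with probability at least $1-p$, where $c$ depends only on $K$. One may take
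\[
d=Cs\log(en/s)+\log(6Bm/p)\qquad\text{or}\qquad d=Cr\sqrt n+\log(6Bm/p)
\]
for $s$-sparse vectors and for rank-$r$ matrices, respectively.
\end{corollary}

\subsection{A Lower Bound for Every Quantizer}\label{sec-lower}
Now $\QQ$ is arbitrary. The dither may depend on the row, and may even contain it. We need only that independent rows point in nearly orthogonal directions.

\begin{condition}\label{cond}
The row $\va$ is almost surely nonzero. For some $K\ge1$, its direction $\bar\va=\va/\|\va\|_2$ and an independent copy $\bar\va'$ satisfy $\|\ip{\bar\va}{\bar\va'}\|_{\psi_2}\le K/\sqrt n$.
\end{condition}

Standard Gaussian rows and symmetric Bernoulli rows satisfy this condition with an absolute constant $K$.

\begin{theorem}[Precision limit]\label{lower}
Assume Condition \ref{cond}. Let $\QQ$ be any quantizer with at most $2^B$ output values, and let $\beta\in(0,1]$. Suppose that an SQ decoder of cost $T$ has accuracy $\delta$ on $\beta$-corrupted instances.
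\begin{enumerate}
\item[(a)] For every integer $D\ge1$ there are $c_D,C_D>0$, depending only on $D$, such that
\[
\log\frac1\delta\ge\frac{C_DB}{\beta^2\log(e/\beta)}\qquad\text{implies}\qquad T\ge c_D\Big(\frac n{K^2}\Big)^{(D+1)/2}.
\]
\item[(b)] There are absolute constants $c,C>0$ such that
\[
\log\frac1\delta\ge\frac{CB}{\beta^2}\log\frac{en}\beta\qquad\text{implies}\qquad T\ge c\,e^{n/(8K^2)}.
\]
\end{enumerate}
\end{theorem}

The two theorems together determine the attainable precision.

\begin{corollary}\label{sharp}
Let the rows be standard Gaussian or symmetric Bernoulli, and let $A\ge3$. Let $\delta_A$ be the infimum of the accuracy over all $B$-bit quantizers, all dither distributions and all SQ decoders of cost at most $n^A$. If $0<\beta\le c$ and $n\ge C_A+CB/\beta^4$, then
\[
\frac{cB}{\beta^2\log(e/\beta)}\le\log\frac1{\delta_A}\le\frac{C_AB}{\beta^2\log(e/\beta)} .
\]
\end{corollary}

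Indeed, Theorem \ref{upper}(b) with the largest admissible $L$ has cost at most $Cn^2B/\beta^4\le n^3$, which gives the left inequality. Theorem \ref{lower}(a) with $D=\lceil2A\rceil$ gives the right one.

The limit does not come from a lack of information. The next statement is a routine robust version of the argument in \cite{Bou}, and we include it for comparison.

\begin{proposition}\label{prop}
Let the rows be standard Gaussian, and let $\vn=\bm0$ and $m\ge Cn$. There are a dithered $B$-bit quantizer and an exhaustive-search decoder with the following property. For each $\vx^\star\in\B_2^n$, with probability at least $1-2e^{-cm}$, the error is at most $e^{-cBm/n}$ for all corruptions with $\|\vv^\star\|_0\le m/10$.
\end{proposition}

\begin{remark}[Oversampling cannot replace bit depth]
Fix $B$, a small $\beta>0$, and Gaussian rows. By Proposition \ref{prop}, any inverse-polynomial accuracy is possible from $O(n\log n)$ measurements. By Theorem \ref{lower}(a), no SQ decoder of polynomial cost has accuracy tending to zero with $n$, whichever quantizers are used. To reach accuracy $\delta$ at cost $n^A$ for large $n$, each measurement must have
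\[
B\ge c_A\,\beta^2\log(e/\beta)\log(1/\delta)
\]
bits. The obstruction is created by the corruption. For $\beta=0$ and $B=1$, Theorem \ref{upper}(b) gives accuracy $\delta\le1/2$ at cost $O(n^2\log^2(1/\delta))$.
\end{remark}

\begin{remark}[The two terms in \eqref{headline}]
Given the matrix, the dithers and its own randomness, any decoder has at most $2^{Bm}$ possible outputs. If it reaches error $\delta$ with probability $1/2$ for every signal in $\B_2^n$, comparing volumes gives $2^{Bm}\delta^n\ge1/2$. For unstructured signals with $d$ of order $n$, the first term in \eqref{headline} is therefore necessary for all decoders. The second is necessary for SQ decoders of polynomial cost.
\end{remark}

\begin{remark}[Structured signals]
Let the rows be Gaussian or Bernoulli, and suppose that the signal class contains the unit ball of a coordinate subspace of dimension $n'$. Restrict the rows to that subspace and regard their other coordinates as part of the dither. Theorem \ref{lower} then applies with $n'$ in place of $n$. We may take $n'=s$ for sparse vectors and $n'=r\sqrt n$ for low-rank matrices.
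\end{remark}

\section{Conclusion}\label{concl}
We have optimized quantized sensing with sparse adversarial corruption over all memoryless quantizers with i.i.d.\ dithers. For Gaussian or Bernoulli measurements in high dimension and small $\beta$, SQ decoders of a given polynomial cost, at least cubic, can recover on the order of $B/(\beta^2\log(e/\beta))$ binary digits of the signal and no more. A lacunary quantizer with a simple iteration attains this order.

Two questions remain open. One is whether the lower bound holds for all polynomial-time decoders under a standard hardness assumption. The other is what replaces $\beta$ when the corruption is structured but not sparse.

\appendices
\section{Proofs of Main Results}
We first state five lemmas, which are proved in Appendix \ref{app-lemmas}. The first one shows that random phases isolate a single frequency exactly.

\begin{lemma}[Demodulation]\label{demod}
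We have $\mu\ge(6L)^{-1/2}$. For all $z,z'\in\R$, all $0\le j<BL$ and $b=\lfloor j/L\rfloor$,
\[
\E_\tau\big[\QQ^{(b)}(z;\tau)\sin(\nu_jz'+\tau^{(j)})\big]=\mu\sin(\nu_j(z'-z)).
\]
\end{lemma}

The other lemmas concern an arbitrary $B$-bit quantizer. For $t\in(0,1]$, the \emph{experiment at scale $t$} consists of independent variables $\zeta=(\va,\tau)$, $Z\sim\NN(0,1-t^2)$ and $G\sim\NN(0,1)$, together with
\begin{equation}\label{experiment}
W=(\zeta,Z),\qquad Y=\QQ\Big(\frac{\|\va\|_2}{4\sqrt n}(Z+tG);\ \tau\Big).
\end{equation}
The variable $W$ holds the coarse information, and $G$ is the unresolved part of the measurement. Put $p_y=\P(Y=y\mid W)$.

A \emph{relabeling} is a probability vector $(\pi_y(g\mid W))_y$, measurable in $(g,W)$, with $\pi_y=0$ whenever $p_y=0$. Its \emph{distortion} is $\P(\tilde Y\ne Y)$, where $\tilde Y$ is drawn from $\pi(G\mid W)$. Consider functions of the form $g\mapsto\sum_yc_y\pi_y(g\mid w)$, with $|c_y|\le1$ and with any value $w$ of $W$. We say that the relabeling has \emph{correlation bound} $\chi$ if any two such functions $F,F'$ satisfy
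\[
|\Cov(F(G),F'(G'))|\le\chi(\rho)
\]
whenever $(G,G')$ is a standard normal pair with correlation $\rho$.

\begin{lemma}[From relabelings to SQ bounds]\label{reduction}
Suppose that a relabeling at scale $t$ has distortion at most $\beta/16$ and correlation bound $\chi$. Then every SQ decoder with accuracy at most $t/64$ on $\beta$-corrupted instances has cost at least $1/(3\sigma)$, where $\sigma^2=\E\chi(\ip{\bar\va}{\bar\va'})^2$.
\end{lemma}

We measure what the output reveals at scale $t$ by
\[
\theta(t)^2=\E\,\mathcal W_1\big(\mathrm{Law}(G\mid W,Y),\ \NN(0,1)\big)^2 .
\]

\begin{lemma}[Information budget]\label{budget}
$\sum_{j\ge0}\theta(2^{-j/2})^2\le9B$.
\end{lemma}

\begin{lemma}[Removing low moments]\label{moments}
Let $D\ge1$ and $0<\theta\le1/e$, and suppose that $\theta(t)\le\theta$. Then there is a relabeling at scale $t$ with distortion at most $C_D\theta/\sqrt{\log(1/\theta)}$ and correlation bound $\chi(\rho)=|\rho|^{D+1}$.
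\end{lemma}

\begin{lemma}[Removing low frequencies]\label{gap}
Let $\beta\in(0,1]$. There is a scale $t$ with $\log(1/t)\le CB\beta^{-2}\log(en/\beta)$ at which some relabeling has distortion at most $\beta/16$ and correlation bound $\chi(\rho)=Ce^{-n/4}+\bm1\{|\rho|>1/2\}$.
\end{lemma}

\subsection{Proof of Theorem \ref{upper}}
\begin{proof}
Put $r=\log(6BL/p)$ and $d=\omega^2(\TT)+r$. By \eqref{mcond} we may assume that $d\le m$.

\textbf{Step 1: Problem reduction.} We use induction on $j$, the case $j=0$ being clear. Suppose that $\|\vx_j-\vx^\star\|_2\le2^{-j}$. Then $\vh=\nu_j(\vx_j-\vx^\star)$ lies in $\TT$ and has norm at most $\kappa$. The point projected in \eqref{iteration} is $\vx^\star+(\vh-\vg_j)/\nu_j$. It is at least as close to $\vx_{j+1}$ as to $\vx^\star$, so
\[
\|\vx_{j+1}-\vx^\star\|_2^2\le\frac2{\nu_j}\ip{\vx_{j+1}-\vx^\star}{\vh-\vg_j}.
\]
Hence $\|\vx_{j+1}-\vx^\star\|_2\le2^{-j-1}$ follows once we show that
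\begin{equation}\label{goal}
\sup_{\vu\in\TT}|\ip{\vg_j-\vh}{\vu}|\le\kappa/4 .
\end{equation}

Let $e_i=\sqrt m\,v_i^{\rm b}+n_i$, and let $\bar y_i=\QQ^{(b)}(\ip{\mPhi_i}{\vx^\star}+e_i;\tau_i)$ be the bit obtained without $\vv^{\rm a}$. Put $\alpha_i=\nu_j\ip{\mPhi_i}{\vx^\star}+\tau_i^{(j)}$. Define $\eta_i$ and $\eta_i'$ by subtracting from $\bar y_i\sin\alpha_i$ and $\bar y_i\cos\alpha_i$ their means over $\tau_i$. Given $(\mPhi,\vv^{\rm b},\vn)$, the pairs $(\eta_i,\eta_i')$ are independent and centered, with entries bounded by $2$. They do not depend on $\vh$. The addition formula and Lemma \ref{demod} give
\begin{equation}\label{split}
\bar y_i\sin(\alpha_i+\ip{\mPhi_i}{\vh})=\mu\sin(\ip{\mPhi_i}{\vh}-\nu_je_i)+\eta_i\cos\ip{\mPhi_i}{\vh}+\eta_i'\sin\ip{\mPhi_i}{\vh}
\end{equation}
for all $\vh$.

\textbf{Step 2: Uniform deviations.} Let $\psi\in\{\sin,\cos\}$, and let $\varepsilon$ be either the constant $1$ or an independent random sign. The two processes $\varepsilon\psi(\ip{\va}{\vh})\pm\ip{\va}{\vu}$ on $\TT\times\TT$ satisfy the hypotheses of Fact \ref{f2} with $M=CK$. Subtracting their squares gives
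\begin{equation}\label{product}
\Big\|\sup_{\vh,\vu\in\TT}\Big|\frac1m\sum_i\varepsilon_i\psi(\ip{\mPhi_i}{\vh})\ip{\mPhi_i}{\vu}-\E\big[\varepsilon\psi(\ip{\va}{\vh})\ip{\va}{\vu}\big]\Big|\Big\|_{L^r}\le CK^2\sqrt{d/m}.
\end{equation}
Condition on $(\mPhi,\vv^{\rm b},\vn)$, and apply symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.4]{LT}. This shows that the random signs in \eqref{product} may be replaced by $\eta_i$ or $\eta_i'$ at the price of a factor $4$, the expectation term being zero.

We use these two bounds for each $j<BL$, and we use \eqref{product} once with $\varepsilon=1$ and $\psi=\sin$. By Markov's inequality, each of these $2BL+1$ suprema is at most $CK^2\sqrt{d/m}$ with probability at least $1-e^{-r}$.

For $\|\vh\|_2\le\kappa$ and $\|\vu\|_2\le1$, isotropy and $|\sin z-z|\le|z|^3/6$ give
\begin{equation}\label{taylor}
\big|\E[\sin\ip{\va}{\vh}\,\ip{\va}{\vu}]-\ip{\vh}{\vu}\big|\le CK^4\kappa^3\le\kappa/16 .
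\end{equation}
The last inequality fixes the constant in $\kappa=c/K^2$.

\textbf{Step 3: Sums over corrupted positions.} For $\lambda\in[0,1]$ define
\[
\Gamma(\lambda)=\sup_{\vu\in\TT}\ \max_{|S|\le\lambda m}\ \frac1m\sum_{i\in S}|\ip{\mPhi_i}{\vu}| .
\]
Let $k=\lfloor\lambda m\rfloor$. If $k=0$, then $\Gamma(\lambda)=0$. Otherwise, a fixed signed sum of $k$ rows has sub-Gaussian norm at most $CK\sqrt k$, and there are at most $(2em/k)^k$ such sums. Apply Fact \ref{f1} with $t^2=r+k\log(2em/k)$ and take a union bound. With probability at least $1-e^{-r}$,
\[
\Gamma(\lambda)\le CK\big(\lambda\sqrt{\log(e/\lambda)}+\sqrt{d/m}\big).
\]
We use this for $\lambda\in\{\beta,c_K,1\}$. All the events in Steps 2 and 3 hold together with probability at least $1-(2BL+4)e^{-r}\ge1-p$. None of them involves $\vv^{\rm a}$.

\textbf{Step 4: Combining the bounds.} Replacing $y_i^{(b)}$ by $\bar y_i$ changes $\ip{\vg_j}{\vu}$ by at most $2\Gamma(\beta)/\mu$. After we insert \eqref{split}, deleting the shifts $\nu_je_i$ changes it by at most $2\Gamma(c_K)+\nu_j\epsilon\,\Gamma(1)$. Step 2 controls the remaining terms. Since $1/\mu\le\sqrt{6L}$, the left side of \eqref{goal} is at most
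\[
\frac\kappa{16}+CK^2\Big(\sqrt{Ld/m}+\sqrt{L\beta^2\log(e/\beta)}+c_K\sqrt{\log(e/c_K)}+2^j\epsilon\Big).
\]
This is at most $\kappa/4$ if $c_K$ is small enough and $C_K$ is large enough. Part (a) follows.

\textbf{Step 5: The SQ decoder.} Take $\XX=\R^n$. At step $j$, query the $n$ coordinates of $y^{(b)}\sin(\nu_j\ip{\va}{\vx_j}+\tau^{(j)})\va$ with tolerance $\xi=\kappa\mu/(8\sqrt n)$. These queries are admissible by isotropy. Let $\vg_j$ be the vector of answers divided by $\mu$.

The output differs from the uncorrupted one on an event $E$ of probability at most $\beta$. For unit $\vu$, the sub-Gaussian tail bound gives $\E[\bm1_E|\ip{\va}{\vu}|]\le CK\beta\sqrt{\log(e/\beta)}$. By Lemma \ref{demod} and \eqref{taylor},
\[
\|\vg_j-\vh\|_2\le\frac\kappa8+\frac\kappa{16}+CK\sqrt{L\beta^2\log(e/\beta)}\le\frac\kappa4 .
\]
Step 1 now gives accuracy $2^{-BL}$. The cost is $nBL/\xi^2\le C_Kn^2BL^2$.
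\end{proof}

\subsection{Proof of Theorem \ref{lower}}
\begin{proof}
(a) Put $\theta=c_D'\beta\sqrt{\log(e/\beta)}$, where $c_D'\le1/e$ will be chosen small. Since $\beta\log(e/\beta)\le1$, we have $\theta\le\sqrt\beta/e$. Therefore $\log(1/\theta)\ge\frac12\log(e/\beta)$.

Let $J=\lceil9B/\theta^2\rceil$. By Lemma \ref{budget}, some $t=2^{-j/2}$ with $j<J$ satisfies $\theta(t)\le\theta$. Lemma \ref{moments} gives a relabeling at this scale with distortion at most $\sqrt2\,C_Dc_D'\beta$. This is at most $\beta/16$ when $c_D'$ is small.

The hypothesis on $\delta$, with a large enough constant, implies $\delta\le2^{-J/2}/64\le t/64$. By Condition \ref{cond},
\[
\sigma=\big(\E|\ip{\bar\va}{\bar\va'}|^{2D+2}\big)^{1/2}\le\big(CK^2(D+1)/n\big)^{(D+1)/2}.
\]
Lemma \ref{reduction} gives the claim.

(b) Take the scale and the relabeling of Lemma \ref{gap}. The hypothesis again implies $\delta\le t/64$. Condition \ref{cond} gives $\P(|\ip{\bar\va}{\bar\va'}|>1/2)\le2e^{-n/(4K^2)}$, and hence $\sigma\le Ce^{-n/(8K^2)}$. Apply Lemma \ref{reduction}.
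\end{proof}

\subsection{Proof of Proposition \ref{prop}}
\begin{proof}
Let $M=2^B$ and $\delta\in(0,1)$. Use $\QQ(z;\tau)=\lfloor Mz/\delta+\tau\rfloor\bmod M$, with $\tau$ uniform on $[0,1)$. Two signals at distance $r$ have different outputs with probability at most $Mr/\delta$. Given the row, their probability of agreement is a periodic triangle function of the difference of their measurements. Expanding it in a Fourier series shows that they agree with probability
\[
\frac1M\Big(1+2\sum_{l\ge1}\frac{\sin^2(\pi l/M)}{(\pi l/M)^2}\,e^{-2\pi^2l^2r^2/\delta^2}\Big),
\]
which is at most $1.01/M$ when $r\ge\delta$.

Fix a $\delta/(100M)$-net of $\B_2^n$ with at most $(300M/\delta)^n$ points. The decoder returns the net point whose outputs agree most often with $\vy$. With probability at least $1-e^{-cm}$, the net point nearest to $\vx^\star$ agrees with at least $0.95m$ uncorrupted outputs. The returned point then agrees with at least $0.75m$ uncorrupted outputs.

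By Chernoff's bound, a fixed point at distance at least $\delta$ from $\vx^\star$ does so with probability at most $e^{-c_1Bm}$. Take $\delta=e^{-c_1Bm/(4n)}$. A union bound over the net completes the proof when $m\ge Cn$.
\end{proof}

\section{Proofs of the Lemmas}\label{app-lemmas}

\subsection{Proof of Lemma \ref{demod}}
Modulo $2\pi$, the angles $\alpha_l=\nu_lz+\tau^{(l)}$ in block $b$ are independent and uniform. Let $S=\sum_l\cos\alpha_l$. The symmetry $\alpha_j\mapsto-\alpha_j$ gives $\E[\sign(S)\sin\alpha_j]=0$. Exchangeability gives $\E[\sign(S)\cos\alpha_j]=\E|S|/L=\mu$. Expanding $\sin(\alpha_j+\nu_j(z'-z))$ proves the identity.

Moreover, $\E S^2=L/2$ and $\E S^4\le3(\E S^2)^2$. H\"older's inequality yields $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}\ge\sqrt{L/6}$. \qed

\subsection{Proof of Lemma \ref{reduction}}
\textbf{Step 1: A random instance.} Draw independent vectors $\vX\sim\NN(\bm0,(1-t^2)\bm I_n)$ and $\vU\sim\NN(\bm0,\bm I_n)$, and set
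\[
\vx^\star=\frac{\vX+t\vU}{4\sqrt n}.
\]
Given $(\vX,\vU)$, the adversary treats a pair $\zeta$ as follows. It computes $Z=\ip{\bar\va}{\vX}$ and $G=\ip{\bar\va}{\vU}$, so that the uncorrupted output is the variable $Y$ in \eqref{experiment}. It then draws $\tilde Y$ from $\pi(G\mid W)$. If $\tilde Y=Y$, it sets $v=0$.

Otherwise it draws a standard normal $G''$, conditioned on producing the label $\tilde Y$ when substituted for $G$ in \eqref{experiment}. This is possible because $p_{\tilde Y}>0$. It sets $v=t\|\va\|_2(G''-G)/(4\sqrt n)$. In both cases the observed output is $\tilde Y$.

After averaging over $(\vX,\vU)$, the triple $(\zeta,Z,G)$ has the law of the experiment at scale $t$. The expected corruption rate is thus at most $\beta/16$. Also $\E\|\vx^\star\|_2^2=1/16$. By Markov's inequality, $(\vX,\vU)$ defines a $\beta$-corrupted instance with probability at least $7/8$.

\textbf{Step 2: Each query is nearly independent of $\vU$.} Fix $\vX$ and a query $\varphi$. Put $\Psi(\zeta)=\max_y|\varphi(\zeta,y)|$ and
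\[
F_\zeta(g)=\sum_y\varphi(\zeta,y)\,\pi_y\big(g\mid\zeta,\ip{\bar\va}{\vX}\big).
\]
The mean of the query is $M_\varphi(\vU)=\E_\zeta F_\zeta(\ip{\bar\va}{\vU})$. Let $\zeta'$ be an independent copy of $\zeta$. Given both, the variables $\ip{\bar\va}{\vU}$ and $\ip{\bar\va'}{\vU}$ form a standard normal pair with correlation $\ip{\bar\va}{\bar\va'}$. Therefore
\[
\Var_{\vU}M_\varphi=\E_{\zeta,\zeta'}\Cov_{\vU}\big(F_\zeta(\ip{\bar\va}{\vU}),F_{\zeta'}(\ip{\bar\va'}{\vU})\big)
\le\E\big[\Psi(\zeta)\Psi(\zeta')\chi(\ip{\bar\va}{\bar\va'})\big]\le\sigma .
\]
The last step uses the Cauchy--Schwarz inequality and $\E\Psi^2\le1$.

\textbf{Step 3: The oracle.} Answer each query by $\E_{\vU}M_\varphi$ if this is admissible, and by its true mean otherwise. Compare this with a reference run in which the answer is always $\E_{\vU}M_\varphi$. The queries and the output of the reference run depend only on $\vX$ and the decoder's randomness. By Chebyshev's inequality and a union bound, the two runs differ with probability at most $q\sigma/\xi^2=T\sigma$.

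The reference output is within $t/64$ of $\vx^\star$ only if $\vU$ lies in a ball of radius $\sqrt n/16$ whose center is independent of $\vU$. The Gaussian density is at most $(2\pi)^{-n/2}$, and $\B_2^n$ has volume at most $(2\pi e/n)^{n/2}$. This event therefore has probability at most $(\sqrt e/16)^n<1/8$. We conclude that $\frac78\cdot\frac23\le T\sigma+\frac18$, and so $T\sigma\ge1/3$. \qed

\subsection{Proof of Lemma \ref{budget}}
We realize all scales on one probability space. Let $N_1,N_2,\dots$ be i.i.d.\ standard normal variables, independent of $\zeta$, and set
\[
Z_j=\sum_{l\le j}2^{-l/2}N_l,\qquad G_j=\sum_{l>j}2^{-(l-j)/2}N_l,\qquad W_j=(\zeta,Z_j).
\]
Then $(\zeta,Z_j,G_j)$ is an experiment at scale $2^{-j/2}$. Since $Z_j+2^{-j/2}G_j=G_0$, the output $Y$ is the same for all $j$.

Let $\FF_l$ be generated by $\zeta,N_1,\dots,N_l$, and let
\[
H_l=\mathrm{KL}\big(\mathrm{Law}(N_l\mid\FF_{l-1},Y)\,\|\,\NN(0,1)\big).
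\]
Then $I_l=\E H_l$ is the conditional mutual information $I(N_l;Y\mid\FF_{l-1})$. The chain rule gives
\begin{equation}\label{chain}
\sum_{l\ge1}I_l\le B\log2 .
\end{equation}

Fix $j$ and a $1$-Lipschitz function $F$. In $L^2$ we have
\[
F(G_j)-\E F(G_j)=\sum_{l>j}\Delta_l,\qquad \Delta_l=\E[F(G_j)\mid\FF_l]-\E[F(G_j)\mid\FF_{l-1}].
\]
Given $\FF_{l-1}$, the variable $\Delta_l$ is a $2^{-(l-j)/2}$-Lipschitz function of $N_l$ with Gaussian mean zero. Fact \ref{f3} implies
\[
|\E[\Delta_l\mid\FF_{l-1},Y]|\le2^{-(l-j)/2}\sqrt{2H_l}.
\]
For $l>j$, the variable $W_j$ is $\FF_{l-1}$-measurable. Condition on $(W_j,Y)$, sum over $l$, and take the supremum over a countable dense family of functions $F$. This gives
\[
\mathcal W_1\big(\mathrm{Law}(G_j\mid W_j,Y),\NN(0,1)\big)\le\E\Big[\sum_{l>j}2^{-(l-j)/2}\sqrt{2H_l}\ \Big|\ W_j,Y\Big].
\]
Since $\sum_{k\ge1}2^{-k/2}=1+\sqrt2$, the Jensen and Cauchy--Schwarz inequalities yield
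\[
\theta(2^{-j/2})^2\le2(1+\sqrt2)\sum_{l>j}2^{-(l-j)/2}I_l .
\]
By \eqref{chain}, the sum over $j$ is at most $2(1+\sqrt2)^2B\log2\le9B$. \qed

\subsection{Proof of Lemma \ref{moments}}
Constants in this proof depend only on $D$. Put $R=\sqrt{\log(1/\theta)}\ge1$ and $\Lambda=e^{R^2/2}=\theta^{-1/2}$.

We construct the relabeling for each fixed value of $W$, using only labels with $p_y>0$. Write $\E_y$ for expectation over $G$ given $Y=y$, and $\E_\phi$ for standard normal expectation. Let $w_y$ be the $\mathcal W_1$ distance between these two laws. Then
\begin{equation}\label{wy}
|\E_yF-\E_\phi F|\le\Lip(F)\,w_y,\qquad \E_W\sum_yp_yw_y^2\le\theta^2 .
\end{equation}

\textbf{Step 1: Dual functions.} For $1\le r\le D$, let $F_r(g)=([g]/R)^r$, where $[g]$ is $g$ clipped to $[-2R,2R]$. Then $|F_r|\le C$ and $\Lip(F_r)\le C/R$. The numbers $m_{y,r}=\E_yF_r-\E_\phi F_r$ satisfy
\[
|m_{y,r}|\le Cw_y/R,\qquad\sum_yp_ym_{y,r}=0 .
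\]
Monomials are linearly independent on $(-1,1)$. We can therefore fix smooth functions $\eta_1,\dots,\eta_D$, supported in $[-1,1]$, with $\int x^r\eta_s(x)\,dx=\bm1\{r=s\}$ for $0\le r\le D$. Define
\[
\psi_s(g)=\frac{\eta_s(g/R)}{R\,\phi(g)} .
\]
A change of variables and a differentiation show that
\[
\E_\phi\psi_s=0,\qquad\E_\phi[F_r\psi_s]=\bm1\{r=s\},\qquad\E_\phi|\psi_s|\le C,\qquad\|\psi_s\|_\infty+\Lip(\psi_s)\le C\Lambda .
\]
Put $f_y=\sum_sm_{y,s}\psi_s$.

\textbf{Step 2: An approximate correction.} Draw a label $Y'$ from $(p_y)$, independently of $G$. When $Y=y$ and $Y'=y'$, replace $y$ by $y'$ with probability
\[
k_{yy'}(G)=\min\{1,\ (f_y(G)-f_{y'}(G))_+\}.
\]
Call the resulting label $Y^\sharp$, and let $\pi^\sharp$ be its conditional law given $G$. With $s_{yy'}=w_y+w_{y'}$, Step 1 gives
\[
\E_\phi k_{yy'}\le Cs_{yy'}/R,\qquad\|k_{yy'}\|_\infty+\Lip(k_{yy'})\le C\Lambda s_{yy'},\qquad\E_\phi(f_y-f_{y'})^2\le C\Lambda s_{yy'}^2 .
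\]
By \eqref{wy}, it follows that
\begin{equation}\label{cost1}
\P(Y^\sharp\ne Y)=\E_W\sum_{y,y'}p_yp_{y'}\E_yk_{yy'}\le C\,\E_W\sum_{y,y'}p_yp_{y'}\Big(\frac{s_{yy'}}R+\Lambda s_{yy'}^2\Big)\le C\Big(\frac\theta R+\theta^{3/2}\Big).
\end{equation}

Fix $W$ again, and let $\bar F_r=F_r-\E_\phi F_r$. Counting the mass that leaves and enters the label $y$ gives
\[
\E\big[\bar F_r(G)\bm1\{Y^\sharp=y\}\big]=p_ym_{y,r}-\sum_{y'}p_yp_{y'}\big(\E_y[\bar F_rk_{yy'}]-\E_{y'}[\bar F_rk_{y'y}]\big).
\]
Replacing both $\E_y$ and $\E_{y'}$ by $\E_\phi$ changes the expression in parentheses by at most $C\Lambda s_{yy'}^2$. The function $k_{yy'}-k_{y'y}$ equals $f_y-f_{y'}$ clipped to $[-1,1]$, so it differs from $f_y-f_{y'}$ by at most $(f_y-f_{y'})^2$. Up to an error $C\Lambda s_{yy'}^2$, the expression in parentheses is therefore
\[
\E_\phi[\bar F_r(f_y-f_{y'})]=m_{y,r}-m_{y',r}.
\]
Since $\sum_{y'}p_{y'}m_{y',r}=0$, these main terms cancel $p_ym_{y,r}$ exactly. Hence
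\[
\sum_y\big|\E[\bar F_r(G)\bm1\{Y^\sharp=y\}]\big|\le C\Lambda\sum_yp_yw_y^2 .
\]
Let $b_{y,r}=\Cov(G^r,\bm1\{Y^\sharp=y\})$, still for fixed $W$. The clipping error satisfies $\E_\phi|G^r-R^rF_r|\le CR^De^{-2R^2}=CR^D\theta^2$. Consequently
\begin{equation}\label{cost2}
\E_W\sum_{y,r}|b_{y,r}|\le CR^D\theta^{3/2}.
\end{equation}

\textbf{Step 3: An exact correction.} The functions $\tilde\psi_r=\eta_r/\phi$ are bounded by a constant $A$. They satisfy $\E_\phi\tilde\psi_r=0$ and $\E_\phi[G^s\tilde\psi_r]=\bm1\{r=s\}$ for $1\le s\le D$. Put $S=A\sum_{y,r}|b_{y,r}|$ and
\[
\pi_y(g)=\frac{\pi^\sharp_y(g)+\sum_r\big(A|b_{y,r}|-b_{y,r}\tilde\psi_r(g)\big)}{1+S}.
\]
These functions are nonnegative. They sum to one because $\sum_yb_{y,r}=0$. By construction,
\begin{equation}\label{matched}
\Cov(G^r,\pi_y(G))=0\qquad\text{for all $y$ and $1\le r\le D$}.
\end{equation}
Since $\pi_y\ge\pi^\sharp_y/(1+S)$, passing from $\pi^\sharp$ to $\pi$ adds at most $\E_WS$ to the distortion. By \eqref{cost1} and \eqref{cost2}, the total distortion is at most $C(\theta/R+R^D\theta^{3/2})$. This is at most $C\theta/R$, because $R^{D+1}e^{-R^2/2}$ is bounded.

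\textbf{Step 4: The correlation bound.} Let $F$ and $F'$ be as in the definition of a correlation bound. They have variance at most one. By \eqref{matched}, their coefficients $\hat F_r$ and $\hat F_r'$ in the orthonormal Hermite basis vanish for $1\le r\le D$. Mehler's formula and the Cauchy--Schwarz inequality give
\[
|\Cov(F(G),F'(G'))|=\Big|\sum_{r>D}\rho^r\hat F_r\hat F_r'\Big|\le|\rho|^{D+1}.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{gap}}
Put $\Omega=\sqrt n$ and $h=c\beta/\Omega$, where $c$ is a small absolute constant. Let $N=\lceil64^2B/\beta^2\rceil$. Let $\ell$ be the least positive integer for which $s=2^{-\ell/2}$ is at most $\beta h/256$. Then $\ell\le C\log(en/\beta)$.

\textbf{Step 1: A window with little information.} We use the notation of the proof of Lemma \ref{budget}. By \eqref{chain}, some $j\in\{0,\ell,\dots,(N-1)\ell\}$ satisfies $I_{j+1}+\dots+I_{j+\ell}\le B/N$. The scale $t=2^{-j/2}$ obeys the bound stated in the lemma.

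Write $W=W_j$ and $G=G_j=V+sG_{j+\ell}$. The variable $V\sim\NN(0,1-s^2)$ is a function of $N_{j+1},\dots,N_{j+\ell}$ and is independent of $\FF_j$. Hence
\[
I(V;W,Y)\le I(V;Y\mid\FF_j)\le B/N .
\]
By Pinsker's inequality, the joint law of $V$ and $(W,Y)$ is within total variation distance $\sqrt{B/N}$ of the product of their laws.

Partition $\R$ into cells of length $h$. The density of $V$ modulo $h$ is at most $2/h$, so $V$ and $G$ lie in different cells with probability at most $2s/h$. The joint law of the cell of $G$ and of $(W,Y)$ is therefore within $\sqrt{B/N}+4s/h$ of the product of their laws.

\textbf{Step 2: Balancing each cell.} Fix $W$. For a cell $E$, let $r_E$ be the law of the label in \eqref{experiment} when $G$ is replaced by a uniform point of $E$. Let $\bar\phi$ be obtained by averaging $\phi$ over each cell. Then $\|\phi-\bar\phi\|_{L^1}\le h\|\phi'\|_{L^1}\le h$. Since $G$ is independent of $W$, Step 1 gives
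\[
\E_W\sum_E\P(G\in E)\,\|r_E-p\|_{\rm TV}\le\sqrt{B/N}+4s/h+h .
\]
On each cell $E$, change the label according to a maximal coupling of $r_E$ and $p=(p_y)$. On the null set of points whose label has $r_E$-probability zero, draw the new label from $p$. The resulting relabeling $\pi^\sharp$ satisfies
\begin{equation}\label{balanced}
\int_E\pi^\sharp_y(g)\,dg=hp_y\qquad\text{for every cell $E$ and every $y$}.
\end{equation}
Replacing $\bar\phi$ by $\phi$ once more, we see that its distortion is at most $\sqrt{B/N}+4s/h+2h$.

\textbf{Step 3: Opening a spectral gap.} By \eqref{balanced}, the function $f_y=\pi^\sharp_y-p_y$ has a primitive bounded by $hp_y$. Fix a real even Schwartz function $k$ whose Fourier transform $\hat k(u)=\int k(g)e^{-iug}dg$ equals $1$ on $[-1,1]$. Let $k_\Omega(g)=\Omega k(\Omega g)$. Integration by parts gives
\[
|k_\Omega*f_y|\le Sp_y,\qquad\text{where } S=\|k'\|_{L^1}\Omega h .
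\]
Define
\[
\pi_y=\frac{\pi_y^\sharp+Sp_y-k_\Omega*f_y}{1+S}=p_y+\frac{f_y-k_\Omega*f_y}{1+S}.
\]
These functions sum to one, vanish when $p_y=0$, and satisfy $\pi_y\ge\pi^\sharp_y/(1+S)$. They form a relabeling with distortion at most $\sqrt{B/N}+4s/h+2h+S$. This is at most $\beta/16$ when $c$ is small enough.

\textbf{Step 4: The correlation bound.} Let $F$ and $F'$ be as in the definition. Both are bounded by one, which settles the case $|\rho|>1/2$.

Now let $|\rho|\le1/2$. We can write $F'=c_0+f-k_\Omega*f$, where $c_0$ is a constant and $|f|\le2$. Let $\tilde\phi$ be the centered normal density of variance $1-\rho^2\in[3/4,1]$, and put $\Delta=\tilde\phi-k_\Omega*\tilde\phi$. Then
\[
\E[F'(G')\mid G]=c_0+(f*\Delta)(\rho G).
\]
The transform $\hat\Delta(u)=e^{-(1-\rho^2)u^2/2}(1-\hat k(u/\Omega))$ vanishes for $|u|\le\Omega$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
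\[
\|\Delta\|_{L^1}\le C\big(\|\hat\Delta\|_{L^2}+\|\hat\Delta'\|_{L^2}\big)\le Ce^{-\Omega^2/4}.
\]
Thus $|\Cov(F(G),F'(G'))|\le Ce^{-n/4}$. \qed

\end{document}
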